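# On Expanding Task Scope and the Rate of Layered Source Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A codec whose tasks arrive after deployment can append layers to a message, but cannot recover the bits it has already spent. We determine the worst-case cost of this restriction. We consider known finite-alphabet memoryless sources, long blocks, losses in $[0,1]$, unrestricted task decoders, and an encoder that keeps access to its observation. The layered code may exceed each task's tolerated risk by a small allowance $\epsilon$. Its rate is compared, at every stage, with the minimum rate that meets the original tolerances of the tasks revealed so far. For tasks with at most $k$ possible predictions, the optimal worst-case factor is $\Theta(k/\epsilon)$. For squared error in any dimension, it is $\Theta(\log^2(1/\epsilon))$. For zero–one loss with any number of classes, it is $1/\epsilon$ up to a factor $O(\log^3(1/\epsilon))$. None of these factors depends on the number of tasks, the source alphabet, or the rate. The upper bounds are existence results, and the lower bounds hold for all layered codes.

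## 1 Introduction

Scalable coding for machines transmits a base layer for one prediction task and enhancement layers for further uses (Choi & Bajić, 2022). The designer usually knows all of these uses beforehand. Furutanpey & Bunte (2026) point out that a codec provider may not. They show that admissible information loss depends on the task scope, and that a coding equivalence established for one task can fail once a second is added. Their rates concern a family that is fixed before the code is designed.

A deployed service must instead commit to each layer while later tasks are unknown. When prediction errors are tolerated, many different messages satisfy the current requirements, and only some of them will help with later ones. Keeping the source at the encoder makes a poor choice repairable, but the earlier layers still count toward the rate. Appending a new optimal code after each of $t$ expansions guarantees only a factor $t$ over the best code in hindsight. *Must the rate penalty keep growing with the task scope, and if not, what determines it?*

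We show that a fixed allowance $\epsilon$ on each task's risk bounds the penalty for the three task classes below, on every finite source and for arbitrarily long task sequences. For tasks with $k$ predictions and losses in $[0,1]$, the optimal worst-case factor is $\Theta(k/\epsilon)$. In particular, noiseless binary classification already forces a factor of order $1/\epsilon$. For zero–one loss, additional classes change this by at most a polylogarithmic factor. For bounded squared error, which includes normalized pixelwise reconstruction error, the factor is only $\Theta(\log^2(1/\epsilon))$. One construction, with different parameters, gives all three upper bounds.

## 2 Expanding task scope and compression requirements

### 2.1 Task families and layered codes

Let $X$ be the encoder observation, with a known distribution on a finite alphabet. It may be a source or a fixed feature of one. Information and relative entropy $D(\cdot\Vert\cdot)$ are measured in nats.

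A task $q$ has a finite-valued reference output $T_q$ jointly distributed with $X$, a prediction set, a loss in $[0,1]$, and a tolerance $D_q\in[0,1]$. Write $c_q(x,a)$ for the expected loss of prediction $a$ given $X=x$. A *message* is a finite-valued variable generated from $X$ by a channel. With the best decoder, its risk is

$$
L_q(M)=\mathbb E\min_a\mathbb E[c_q(X,a)\mid M].
$$

We admit only feasible tasks, meaning $L_q(X)\le D_q$. The minimum rate for a task sequence $h=(q_1,\dots,q_t)$ is

$$
R(h)=\min\{I(X;U): L_q(U)\le D_q\text{ for every }q\text{ in }h\}. \tag{1}
$$

For finite prediction sets, this is the family rate of Furutanpey & Bunte (2026) with all prediction tuples permitted. The minimum is attained. Indeed, a message corresponds to a distribution of posteriors with prescribed mean, information and risks are averages of continuous functions of the posterior, and the convex hull of a compact Euclidean set is compact.

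An *online layered code* assigns to each sequence $h=(q_1,\dots,q_t)$ a channel generating $M_t$ from $(X,M_1,\dots,M_{t-1})$. Write $M_h=(M_1,\dots,M_t)$. The code has *allowance* $\epsilon$ and *rate factor* $\rho$ if, for every $h$,

$$
L_{q_t}(M_h)\le D_{q_t}+\epsilon,\qquad I(X;M_h)\le\rho\,R(h). \tag{2}
$$

Earlier requirements remain satisfied because layers are never removed. Including a source-independent variable in a message implements time sharing, which averages rates and risks.

These are asymptotic rates for independent and identically distributed blocks, with tasks chosen independently of the realized block. The conditional covering codes of successive refinement (Equitz & Cover, 1991; Rimoldi, 1994) approach the layer rates $I(X;M_t\mid M_1,\dots,M_{t-1})$, and each codebook depends only on the channels chosen so far. Our codes have finitely many distinct layers, so one block length serves all sequences to any prescribed additive accuracy. Conversely, take block messages $B_1,B_2,\dots$ and a uniform position $i$. Setting $X=X_i$ and $M_t=(B_t,i)$ gives a layered code with no larger rate or risk.

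For a task class, we take the infimum of the rate factors at allowance $\epsilon$, and then the supremum over finite sources. We denote the result as follows.

- $\rho_k(\epsilon)$ covers arbitrary losses with at most $k$ predictions.
- $\rho_{01}(\epsilon)$ covers the loss $\mathbf 1\{T_q\ne a\}$ with any finite number of classes.
- $\rho_{\rm sq}(\epsilon)$ covers the loss $\|T_q-a\|^2$, where targets and predictions lie in a compact convex Euclidean set of diameter at most one, in any dimension.

### 2.2 Related Work

**Task families fixed before coding.** Harell et al. (2025) compare source and feature coding for a fixed model output, and Furutanpey & Bunte (2026) treat finite families. Soltanalian (2026) gives a coding theorem for compact infinite families. There the queried task is announced after encoding, but the family is known at design time. Our benchmark (1) charges only for tasks that have actually arrived.

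**Representations that grow with their tasks.** Hu et al. (2026) greedily add Boolean labels that the current representation predicts poorly, using an entropy potential. They bound its length through the dual VC dimension of the class. We allow noisy targets and arbitrary tolerances, and compare with the optimum for the given source. Tang et al. (2027) serve arriving tasks from a library of rate-limited encoders and bound how often independently sampled tasks require fine-tuning. Each task selects its own encoder, so they do not bound the accumulated rate of one message.

**Successive refinement and online covering.** Equitz & Cover (1991) and Rimoldi (1994) study layered codes for prescribed distortion requirements. Lastras & Berger (2001) bound the additive rate loss when one target is refined under squared error. Our targets change between layers and are not known in advance. Online set cover (Alon et al., 2009) and online semidefinite covering (Elad et al., 2016) also involve irrevocable purchases. They have linear costs, and their worst-case ratios grow with instance size.

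**Methods.** We use the link between strong data processing and concave envelopes (Anantharam et al., 2013), the information-bottleneck objective (Tishby et al., 1999), and the minimax principle (Yao, 1977). Conditioning until correlations are small appears in Raghavendra & Tan (2012), and random truncation of a hierarchy appears in Rhee & Glynn (2015). The first lower bound uses the bit-sampling idea of Nisan & Zuckerman (1996). The second uses the Hilbert matrix, as in lower bounds for triangular truncation and noncommutative maximal inequalities (Kwapień & Pełczyński, 1970; Junge & Xu, 2005).

## 3 Comparing online and hindsight coding

### 3.1 Optimal rate factors

**Theorem 1 (Cost of expanding task scope).** *There are universal constants $c,C,\epsilon_0>0$ such that, for all $k\ge2$ and $0<\epsilon\le\epsilon_0$,*

$$
\frac{ck}{\epsilon}\le\rho_k(\epsilon)\le\frac{48k}{\epsilon},
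$$

$$
c\log^2\frac1\epsilon\le\rho_{\rm sq}(\epsilon)\le C\log^2\frac1\epsilon,
$$

$$
\frac c\epsilon\le\rho_{01}(\epsilon)\le\frac C\epsilon\log^3\frac1\epsilon .
$$

Propositions 1 and 2 give the upper bounds, and Propositions 3 and 4 give the lower bounds. The allowance is necessary: with exact tolerances, no finite factor holds for all sources in any of the three classes.

Layering alone does not explain these factors. If the sequence is known, the standard doubling strategy (see Chrobak et al., 2008) applies. Whenever $R(h)>0$, take the least integer $i$ with $2^i\ge R(h)$. Unless already sent, append an optimal message for the longest prefix of the full sequence whose rate is at most $2^i$. Drawing these messages independently given $X$ keeps the total below $4R(h)$, with no allowance. The growth in Theorem 1 is therefore due to not knowing the later tasks.

### 3.2 Retaining information for unknown tasks

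Suppose first that the task sequence has a known prior. Time sharing among the optimal messages for its possible continuations gives a message $U$ that satisfies all current tasks. Retransmitting this message after every arrival could be expensive. We instead transmit a refinement only if at least a fraction $\eta$ of its rate is information about $U$. The expected total spent on such refinements is at most $1/\eta$ times the expected hindsight rate.

When no further refinement is profitable, a strong data-processing inequality holds. Write $\nu_U$ for the law of $U$ when $X$ has law $\nu$.

Given $\eta_0,\dots,\eta_J>0$, call messages $V^0,\dots,V^J$ a *ladder for $U$* if:

1. each $V^j$ with $j<J$ is a function of $V^{j+1}$;
2. $V^J$ and $U$ are independent given $X$;
3. every posterior $\mu$ of $X$ given $V^j$ satisfies

$$
D(\nu_U\Vert\mu_U)\le\eta_j\,D(\nu\Vert\mu)\quad\text{for all }\nu. \tag{3}
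$$

We transmit $(N,V^N)$ for an independent depth $N\in\{0,\dots,J\}$ with $P_j=\Pr(N\ge j)$. In a block code, level $j$ is sent for a fraction $P_j$ of the samples.

**Proposition 1 (Online refinement).** *Fix a task class and parameters $(\eta_j,P_j)_{j\le J}$. Suppose that, for every source, every message $U$, every ladder for $U$, and every task in the class,*

$$
L_q(N,V^N)\le L_q(U)+\epsilon/2. \tag{4}
$$

*Then the optimal rate factor of the class at allowance $\epsilon$ is at most $\Lambda=\sum_{j=0}^JP_j/\eta_j$.*

A minimax argument removes the prior, so the resulting code satisfies (2) on every sequence (Appendix A.1).

### 3.3 Task risk after random truncation

**Proposition 2 (Risk comparison).** *For $0<\epsilon\le1/10$, there are parameters satisfying (4) with*

1. *$\Lambda\le48k/\epsilon$ for tasks with at most $k$ predictions;*
2. *$\Lambda\le2(\lceil\log_2(1/\epsilon)\rceil+1)^2$ for squared error;*
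3. *$\Lambda=O(\epsilon^{-1}\log^3(1/\epsilon))$ for zero–one loss.*

At one level, (3) lets a decoder imitate a $k$-valued prediction from $U$ with error at most $\sqrt{k\eta}$. This yields only $\Lambda=O(k/\epsilon^2)$. With several levels, the decoders at shallow depths underuse predictions whose probabilities are still uncertain. The decoders at the rarely transmitted greater depths then supply the missing probability. Appendix A.2 constructs these decoders, and Appendices A.3 and A.4 treat the other losses.

## 4 Finite families that force the penalty

Both families use independent fair signs. For odd $b$, the correlation of one sign with the majority of $b$ signs is

$$
\alpha_b=2^{-(b-1)}\binom{b-1}{(b-1)/2}\ge\frac1{\sqrt{2b}} .
$$

### 4.1 Shifted majority tasks

Let $\epsilon\le1/10$ and let $b$ be the largest odd integer at most $1/(100\epsilon^2)$. Put $g=\lfloor k/2\rfloor$ and $K=gb$, and partition $\mathbb Z_K$ into groups $G_1,\dots,G_g$ of size $b$. For a large integer $w$, consider the $n=w^K$ sites $z\in\{1,\dots,w\}^K$. The source consists of signs $X_{z,a}$ with $a\in\mathbb Z_K$.

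Tasks arrive in $K$ rounds. Round $t$ uses fresh independent uniform shifts $u_{t,1},\dots,u_{t,w}\in\mathbb Z_K$. A *line* in this round consists of $w$ sites $z^1,\dots,z^w$ that differ only in coordinate $t$, with $z^i_t=i$. Its signs are partitioned into the strings

$$
Y_a=(X_{z^i,\,a+u_{t,i}})_{i\le w},\qquad a\in\mathbb Z_K .
$$

For signed parities $\phi_a(y)=\pm\prod_{i\in S_a}y_i$, define

$$
F_m=\operatorname{Maj}\bigl(\phi_a(Y_a):a\in G_m\bigr),\qquad m=1,\dots,g.
$$

The task is to choose one group and predict its majority. Prediction $(m,s)$ has loss $\mathbf 1\{F_m\ne s\}$, so there are $2g\le k$ predictions. The tolerance is $\frac12-\frac1{2\sqrt{2b}}$. The round presents this task, in a fixed order, for every line and every choice of signed parities with all $S_a$ nonempty. For $k=2$, each task is binary classification with a noiseless label.

In hindsight, one sign per site suffices. Let $U$ contain $X_{z,a(z)}$ for every $z$, where $a(z)=\sum_su_{s,z_s}$. On a line of round $t$, it contains the whole string with index $\sum_{s\ne t}u_{s,z_s}$. It therefore determines one input of one majority in every task, which meets the tolerance. Thus $R(h)\le n\ln2$ throughout.

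**Proposition 3 (Repeated encoding).** *For sufficiently large $w$, every online layered code with allowance $\epsilon$ has expected rate at least*

$$
\frac n{512}\min\{t,\,g\sqrt b\}
$$

*after $t\le K$ rounds, where the expectation is over the shifts.*

Since $g\sqrt b=\Omega(k/\epsilon)$, taking $t=K$ proves the lower bounds on $\rho_k$ and, with $k=2$, on $\rho_{01}$. During the first $g\sqrt b$ rounds, no code saves more than a constant factor over sending $n$ new signs per round (Appendix A.5).

### 4.2 Linear estimation tasks

Let $n$ be the largest odd integer at most $\epsilon^{-1/2}$. The source consists of $2^n$ blocks $X^i\in\{\pm1\}^n$. A uniformly random bijection assigns each block a label $\sigma(i)\in\{\pm1\}^n$. For $s\in\{\pm1\}^n$ and $1\le t\le n$, define

$$
v_{s,t}=\Bigl(\frac{s_r}{\pi(t-r+1/2)}\Bigr)_{r=1}^n,\qquad
H_t=\sum_{r=1}^t\frac1{\pi(t-r+1/2)}\ge\frac{\ln(2t+1)}\pi .
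$$

Let $S_{s,t}$ contain the blocks whose labels agree with $s$ in the first $t$ positions. For each $s$, round $t$ presents the squared-error task with

$$
T=\frac{(\langle v_{s,t},X^i\rangle)_{i\in S_{s,t}}}{2\sqrt{n|S_{s,t}|}},\qquad
D_q=\frac1{4n}\Bigl(\|v_{s,t}\|^2-\frac{H_t^2}{2n}\Bigr).
$$

The first $t$ rounds reveal only the first $t$ positions of each label.

**Proposition 4 (Gradually revealed directions).** *These tasks are admissible and have hindsight rate at most $2^n\ln2$. Every online layered code with allowance $\epsilon$ has expected final rate at least*

$$
2^{n-1}\Bigl(\frac{\ln^2n}{4\pi^2}-4\Bigr).
$$

This gives the remaining lower bound of Theorem 1 (Appendix A.6).

## 5 Conclusion

For the three task classes studied here, a fixed risk allowance lets a layered code follow arbitrarily many scope expansions within a bounded factor of the hindsight rate. The worst-case factor depends on the loss. It is linear in $1/\epsilon$ for binary classification and only quadratic in $\log(1/\epsilon)$ for squared error.

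The codes require a known source law, continued encoder access to the observation, and unrestricted decoders. We do not give an efficient design procedure. The lower-bound sources are very large, and particular sources may admit much smaller factors. For zero–one loss with unboundedly many classes, our bounds leave a gap of order $\log^3(1/\epsilon)$.

## A Coding results and proofs

### A.1 Online refinement

**Reduction to finitely many tasks.** Fix the source. The functions $\mu\mapsto\min_a\mathbb E_\mu c_q(X,a)-D_q$ on the probability simplex are uniformly bounded and 1-Lipschitz in $\ell_1$. They therefore have a finite $\epsilon/4$-net in the supremum norm, consisting of tasks from the class.

Replace each arriving task by its representative, raise that representative's tolerance by $\epsilon/4$, and ignore repetitions. Every message satisfying the original task satisfies its replacement, so $R$ does not increase. Allowance $\epsilon/2$ for the replacement implies allowance $\epsilon$ for the original.

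It remains to treat sequences of distinct replacement tasks. While $R(h)=0$, an empty message satisfies all requirements, and we send no information. Let $\Omega$ be the finite set of sequences with positive rate, which we may assume nonempty. For each $\omega\in\Omega$, fix an optimal message $U_\omega$. Write $h\preceq\omega$ if $h$ is a prefix of $\omega$.

**A code for a prior.** Let $p$ be a strictly positive prior on $\Omega$. For $h\in\Omega$, put $\bar U_h=(\omega,U_\omega)$, where $\omega$ is drawn from $p$ conditioned on $h\preceq\omega$, independently of $X$. By time sharing, $\bar U_h$ satisfies every task in $h$. All these comparison messages are taken independent of the code's variables given $X$.

At $h$, generate increments $Z_h^0,\dots,Z_h^J$ in this order. Let $W_h^j$ contain all previously generated increments of levels at most $j$. Choose the channel from $(X,W_h^j)$ to $Z_h^j$ to maximize

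$$
I(\bar U_h;Z\mid W_h^j)-\eta_jI(X;Z\mid W_h^j). \tag{5}
$$

A finite-valued maximizer exists by the compactness argument following (1), applied to each value of $W_h^j$. Set $V_h^j=(W_h^j,Z_h^j)$.

These messages form a ladder for $U=\bar U_h$. Only (3) needs proof. Suppose it fails at a posterior $\mu$ for some $\nu$, necessarily with $\nu\ll\mu$. For small $s>0$, write $\mu=s\nu+(1-s)\mu'$, where $\mu'=\mu+O(s)$ has the same support as $\mu$. On the corresponding value of $V_h^j$, append a bit with posteriors $\nu$ and $\mu'$. Objective (5) changes by the probability of that value times

$$
s\,[D(\nu_U\Vert\mu_U)-\eta_jD(\nu\Vert\mu)]+O(s^2).
$$

This is positive for small $s$, contradicting maximality.

Draw $N$ once and transmit it together with the increments of levels at most $N$. These depend only on $X$ and on increments already transmitted. We obtain an online layered code, and (4) gives it allowance $\epsilon/2$.

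**Expected rate.** A constant $Z$ makes (5) zero. Hence

$$
\eta_jI(X;Z_h^j\mid W_h^j)\le I(\bar U_h;Z_h^j\mid W_h^j)
=\mathbb E_p\bigl[I(U_\omega;Z_h^j\mid W_h^j)\bigm| h\preceq\omega\bigr].
$$

For fixed $\omega$, the informations inside the expectation, over $h\preceq\omega$, are distinct terms in the chain rule for $I(U_\omega;V_\omega^j)$. By data processing their sum is at most $I(U_\omega;X)=R(\omega)$. Multiplying by $p(h\preceq\omega)$ and summing over $h\in\Omega$ gives

$$
\mathbb E_p\sum_{h\preceq\omega}I(X;Z_h^j\mid W_h^j)\le\frac{\mathbb E_pR(\omega)}{\eta_j}. \tag{6}
$$

Given $(X,W_h^j)$, the increment $Z_h^j$ is independent of all other earlier increments. Conditioning on these cannot increase $H(Z_h^j\mid W_h^j)$ and leaves $H(Z_h^j\mid X,W_h^j)$ unchanged. The chain rule therefore gives

$$
I(X;V_\omega^l)\le\sum_{j\le l}\sum_{h\preceq\omega}I(X;Z_h^j\mid W_h^j).
$$

Averaging over $l=N$ and using (6), we obtain $\mathbb E_pI(X;M_\omega)\le\Lambda\,\mathbb E_pR(\omega)$.

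**Removing the prior.** Consider all codes for the replacement tasks that have allowance $\epsilon/2$ and zero rate while $R(h)=0$. Their vectors $(I(X;M_\omega)/R(\omega))_{\omega\in\Omega}$ form a set $\mathcal S$, which is convex by time sharing. For any strictly positive probability vector $\lambda$, the prior $p(\omega)\propto\lambda_\omega/R(\omega)$ gives some $y\in\mathcal S$ with $\lambda\cdot y\le\Lambda$.

Suppose that, for some $\gamma>0$, no point of $\mathcal S$ has all coordinates below $\Lambda+\gamma$. Separation gives a probability vector $\lambda$ with $\lambda\cdot y\ge\Lambda+\gamma$ throughout $\mathcal S$. Since these vectors $y$ are nonnegative, mixing $\lambda$ with a small amount of the uniform distribution keeps $\lambda\cdot y>\Lambda$. This contradiction proves Proposition 1. ∎

### A.2 Tasks with $k$ predictions

Let $A$ be an optimal prediction from $U$. Put $\beta_a(X)=\Pr(A=a\mid X)$ and $\beta_{a,j}=\mathbb E[\beta_a(X)\mid V^j]$.

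**A lower-tail bound.** For $z\ge0$,

$$
\mathbb E\Bigl[\bigl(\beta_{a,j}-z\sqrt{\eta_j\beta_{a,j}}-\beta_a(X)\bigr)_+\Bigm|V^j\Bigr]
\le\sqrt{\eta_j\beta_{a,j}}\;e^{-z^2/2}. \tag{7}
$$

To see this, fix the posterior $\mu$ and write $\beta=\beta_{a,j}$. Let $F$ be the event on which the positive part is nonzero. We may assume $\mu(F)=e^{-y^2/2}$ for some finite $y\ge0$. Put $\beta'=\mathbb E_\mu[\beta_a(X)\mid F]\le\beta$.

The relative entropy of $\mathrm{Bernoulli}(\beta')$ from $\mathrm{Bernoulli}(\beta)$ is at least $(\beta-\beta')^2/(2\beta)$, since its second derivative in $\beta'$ is at least $1/\beta$ on $(0,\beta)$. By data processing and (3) with $\nu=\mu(\cdot\mid F)$, it is at most $\eta_jy^2/2$. The left side of (7) is therefore at most $\sqrt{\eta_j\beta}\,(y-z)e^{-y^2/2}$. For $s=y-z\ge0$, we have $se^{-(z+s)^2/2}\le e^{-z^2/2}$, which proves (7).

**Parameters.** Put $\theta=\epsilon/4$ and $\gamma_i=\theta2^{i+1}\sqrt i$. Let $J$ be the largest integer with $\gamma_J\le1$. Set $P_0=1$ and, for $0\le j\le J$,

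$$
P_{j+1}=\gamma_{J-j},\qquad\eta_j=\frac{\theta^24^{J-j}}k,\qquad z_j=2\sqrt{J-j}.
$$

Then $P_{J+1}=0$ and $z_j\sqrt{k\eta_j}=P_{j+1}$. Since $P_j\le\gamma_{J-j+1}$ also holds at $j=0$,

$$
\Lambda\le\frac{4k}\theta\sum_{i\ge0}2^{-i}\sqrt{i+1}\le\frac{12k}\theta=\frac{48k}\epsilon .
$$

**Decoders.** Define

$$
m_{a,j}=\max_{l\le j}\bigl(\beta_{a,l}-z_l\sqrt{\eta_l\beta_{a,l}}\bigr)_+ .
$$

This is a function of $V^j$ and is nondecreasing in $j$. Since $\sum_a\sqrt{\beta_{a,j}}\le\sqrt k$, we have $\sum_am_{a,j}\ge1-P_{j+1}$.

Starting from $y_{a,-1}=0$, interpolate between the vectors $y_{\cdot,j-1}$ and $m_{\cdot,j}$ to obtain functions of $V^j$ satisfying

$$
y_{a,j-1}\le y_{a,j}\le m_{a,j},\qquad\sum_ay_{a,j}=1-P_{j+1}.
$$

At any depth $j$ of positive probability, predict $a$ with probability $(y_{a,j}-y_{a,j-1})/(P_j-P_{j+1})$. Averaging over $N$ telescopes, and the risk is $\mathbb E\sum_ay_{a,J}\,c_q(X,a)$.

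As costs lie in $[0,1]$, this exceeds $L_q(U)$ by at most $\mathbb E\sum_a(m_{a,J}-\beta_a(X))_+$. Bound the maximum defining $m_{a,J}$ by a sum of positive parts and apply (7). The excess is at most

$$
\sum_{j=0}^J\sqrt{k\eta_j}\,e^{-z_j^2/2}\le\theta\sum_{i\ge0}(2e^{-2})^i\le\frac\epsilon2 .
$$

This proves part 1 of Proposition 2. ∎

### A.3 Squared error

For a mean-zero function $f$, substitute $\nu=(1+sf)\mu$ into (3) and let $s\to0$. Conditionally on $V^j$, this gives the first inequality below. The second follows by taking the adjoint of conditional expectation:

$$
\operatorname{Var}\mathbb E[f(X)\mid U]\le\eta_j\operatorname{Var}f(X),\qquad
\operatorname{Var}\mathbb E[\psi(U)\mid X]\le\eta_j\operatorname{Var}\psi(U). \tag{8}
$$

Take $J=\lceil\log_2(1/\epsilon)\rceil$, $P_j=2^{-j}$, and $\eta_j=2^{-j-1}/(J+1)$ for $0\le j\le J$. Then $\Lambda=2(J+1)^2$. Extend the ladder by $V^{J+1}=(V^J,X)$ and put

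$$
\Delta_j=\mathbb E[T_q\mid V^{j+1}]-\mathbb E[T_q\mid V^j],\qquad d_j^2=\mathbb E\|\Delta_j\|^2 .
$$

Given $(X,V^j)$, the increment $\Delta_j$ is independent of $U$. Applying (8) coordinatewise to $\mathbb E[\Delta_j\mid X,V^j]$ gives $\mathbb E\|\mathbb E[\Delta_j\mid U,V^j]\|^2\le\eta_jd_j^2$. Conditional expectation contracts $L^2$, so

$$
L_q(V^0)-L_q(U)\le L_q(V^0)-L_q(U,V^0)
=\mathbb E\Bigl\|\sum_{j=0}^J\mathbb E[\Delta_j\mid U,V^0]\Bigr\|^2
\le\Bigl(\sum_{j=0}^J\sqrt{\eta_j}\,d_j\Bigr)^2\le\sum_{j=0}^J2^{-j-1}d_j^2 .
$$

By orthogonality of martingale increments,

$$
L_q(V^0)-L_q(N,V^N)=\sum_{j<J}2^{-j-1}d_j^2 .
$$

Subtracting gives $L_q(N,V^N)-L_q(U)\le2^{-J-1}d_J^2\le\epsilon/2$. This proves part 2. ∎

### A.4 Zero–one loss

Take $J=\lceil\log_2(34/\epsilon)\rceil$, $P_j=2^{-j}$, and $\eta_j=2^{-J-j}/(J+1)^2$. Then $\Lambda=2^J(J+1)^3$. Retain $V^{J+1}$ and $\beta_{a,j}$ from above, and put

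$$
r_{a,j}=\Pr(T_q=a\mid V^j),\qquad s_j=\mathbb E\sum_ar_{a,j}\beta_{a,j},\qquad v_j=\mathbb E\max_ar_{a,j}.
$$

Thus $s_0\le v_0$, $s_{J+1}=1-L_q(U)$, and $v_j=1-L_q(V^j)$.

**One level.** Fix $j$ and abbreviate $\beta_a=\beta_{a,j}$, $\delta_a=\beta_{a,j+1}-\beta_{a,j}$, $r_a=r_{a,j+1}$, and $v=\max_ar_a$. Let $G=\sum_a\beta_a(v-r_a)\ge0$. Then

$$
s_{j+1}-s_j=\mathbb E\sum_ar_a\delta_a,\qquad\mathbb EG=v_{j+1}-s_j .
$$

Write $\delta(S)$ and $\beta(S)$ for sums over a set $S$ of classes. If $S$ is determined by $V^j$, then (8) and Jensen's inequality give

$$
\mathbb E[\delta(S)^2\mid V^j]\le\eta_j\beta(S). \tag{9}
$$

In particular $\mathbb E\|\delta\|_2^2\le\eta_j$, so $s_{J+1}-s_J\le\sqrt{\eta_J}$.

For $m\in\{1,2,4,\dots,2^J\}$, let $S_m$ contain the $m$ classes with largest $\beta_a$, or all classes if there are fewer. With $0/0=0$, define

$$
Y_m=\frac{\delta(S_m^c)^2}{\beta(S_m^c)}+\frac2m\sum_{a\in S_m}\frac{\delta_a^2}{\beta_a}+\frac{\sum_{a\notin S_m}\delta_a^2}{\beta(S_m^c)} .
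$$

By (9), $\mathbb EY_m\le4\eta_j$.

If $v\ge2^{-J}$, choose $m$ with $1/v\le m<2/v$. The numbers $r_a/v$ lie in $[0,1]$ and sum to at most $m$. Hence $\sum_a\beta_ar_a\le v\beta(S_m)$, that is, $G\ge v\beta(S_m^c)$. Since $\sum_a\delta_a=0$,

$$
\sum_ar_a\delta_a=-v\,\delta(S_m^c)-\sum_{a\in S_m}(v-r_a)\delta_a+\sum_{a\notin S_m}r_a\delta_a .
$$

The square of each term is at most $G$ times the corresponding term of $Y_m$. For the first, use $v^2\le v$. For the other two, use Cauchy–Schwarz with $v-r_a\le2/m$ and $\sum_ar_a^2\le v$, respectively. The sum is therefore at most $\sqrt{3GY_m}\le\tau G+3Y_m/(4\tau)$ for every $\tau>0$.

If $v<2^{-J}$, the sum is at most $2^{-J/2}\|\delta\|_2$. Bounding the selected $Y_m$ by the sum over all $J+1$ values of $m$ gives

$$
s_{j+1}\le(1-\tau)s_j+\tau v_{j+1}+\frac{3(J+1)\eta_j}\tau+\sqrt{2^{-J}\eta_j}. \tag{10}
$$

**All levels.** For $j<J$, take $\tau=\Pr(N=j+1\mid N\le j+1)\ge2^{-j-2}$. By induction, $s_j$ is at most $\mathbb E[v_N\mid N\le j]$ plus the accumulated error terms of (10). Including the last step,

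$$
s_{J+1}\le\mathbb Ev_N+12(J+1)^2\eta_0+5\sqrt{2^{-J}\eta_0}\le\mathbb Ev_N+17\cdot2^{-J}.
$$

This gives (4) and proves part 3. ∎

### A.5 Shifted majority tasks

Let $M^t$ contain all layers after round $t$. Fix the shifts and order the lines of that round. For one line $\ell$, let $B$ be its $Kw$ signs. Let $Z$ consist of $M^{t-1}$ and the signs of all earlier lines, and put $Z'=(Z,M^t)$. Define

$$
I_\ell=I(B;Z),\qquad\Delta_\ell=I(B;Z'\mid Z).
$$

The lines are independent and partition the source, so the chain rule gives

$$
\sum_\ell I_\ell=I(X;M^{t-1}),\qquad\sum_\ell\Delta_\ell=I(X;M^t)-I(X;M^{t-1}). \tag{11}
$$

Because the code is online, the law of $(B,Z)$ does not depend on the shifts $u_t$ of the current round.

**Earlier layers leave every string uncertain.** Order the signs of $B$ in a fixed way. Call a sign *exposed* if one of its values has probability above $3/4$, conditionally on $Z$ and the preceding signs. By the chain rule and Pinsker's inequality, the expected number of exposed signs is at most $8I_\ell$.

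Let $E$ be the event that every string $Y_a$ has at most $w/2$ exposed signs. Fix $(B,Z)$ with at most $Kw/4$ exposed signs. Over the random shifts $u_t$, the count in $Y_a$ is a sum of $w$ independent indicators with total mean at most $w/4$. Hoeffding's inequality, a union bound, and Markov's inequality give

$$
\mathbb E_{u_t}\Pr(E^c)\le\frac{32I_\ell}{Kw}+Ke^{-w/8}. \tag{12}
$$

Fix the shifts again, together with $Z$, a candidate value $y$ of $B$, and $\mathcal C\subseteq\mathbb Z_K$. Reveal $B$ in order, starting with a product equal to one. At each sign belonging to a string indexed by $\mathcal C$, multiply by the indicator that it agrees with $y$, and also by $4/3$ if it is not exposed. Exposure is determined by preceding signs, so the product is a supermartingale. Hence

$$
\Pr(E,\ B\text{ agrees with }y\text{ on all strings in }\mathcal C\mid Z)\le(3/4)^{|\mathcal C|w/2}\le e^{-|\mathcal C|w/7}.
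$$

Let $r(B,y)$ count the strings on which $B$ and $y$ agree completely. Summing over the possible agreement sets gives

$$
\mathbb E\bigl[e^{(w/8)\mathbf 1_Er(B,y)}\bigm|Z\bigr]\le(1+e^{-w/56})^K .
$$

Draw $B'$ from the posterior of $B$ given $Z'$, conditionally independently of $B$. Given $Z$, apply $\mathbb E_P\psi\le D(P\Vert Q)+\ln\mathbb E_Qe^\psi$ to the joint and product laws of $(B,B')$. Since $I(B;B'\mid Z)\le\Delta_\ell$,

$$
\mathbb E[\mathbf 1_Er(B,B')]\le\frac8w\bigl(\Delta_\ell+Ke^{-w/56}\bigr). \tag{13}
$$

**Low risk requires agreement on whole strings.** Choose the $\phi_a$ independently and uniformly among all signed parities, now including constants. All are nonconstant with probability at least $1-K2^{-w}$. In that case the task was presented, and its risk requirement implies

$$
\mathbb E\max_m|\mathbb E[F_m\mid Z']|\ge\frac1{\sqrt{2b}}-2\epsilon\ge\frac1{2\sqrt b}. \tag{14}
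$$

Let $E'$ be the event $E$ evaluated at $(B',Z)$. For every $\phi$, the left side of (14) is at most

$$
\Pr(E^c)+\Bigl(\sum_m\mathbb E\bigl[\mathbb E[\mathbf 1_EF_m\mid Z']^2\bigr]\Bigr)^{1/2}
=\Pr(E^c)+\Bigl(\mathbb E\Bigl[\mathbf 1_E\mathbf 1_{E'}\sum_mF_m(B)F_m(B')\Bigr]\Bigr)^{1/2}. \tag{15}
$$

Fix $B$ and $B'$. The pairs $(\phi_a(Y_a),\phi_a(Y'_a))$ are independent across $a$. Each consists of equal fair signs if $Y_a=Y_a'$, and of independent fair signs otherwise. If $\mathcal C_m\subseteq G_m$ indexes the agreeing strings, the Fourier expansion of majority gives

$$
\mathbb E_\phi F_m(B)F_m(B')=\sum_{S\subseteq\mathcal C_m}\widehat{\operatorname{Maj}}(S)^2\le\frac{|\mathcal C_m|}b .
$$

Indeed, the empty coefficient vanishes, coefficients of equal degree are equal, and their squares sum to one. At most a fraction $|\mathcal C_m|/b$ of the sets of any positive size lie inside $\mathcal C_m$. The average over $\phi$ of the quantity under the root in (15) is therefore at most $\mathbb E[\mathbf 1_Er(B,B')]/b$.

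**Accumulating the rate.** Let $\bar I_t$ be the mean of $I(X;M^t)$ over the shifts. Average (14) and (15) over $\phi$, the shifts, and the $n/w$ lines. By (11)–(13) and Jensen's inequality,

$$
\frac1{2\sqrt b}\le\frac{32\bar I_{t-1}}{Kn}+\sqrt{\frac{8(\bar I_t-\bar I_{t-1})}{nb}}+\xi_w,
\qquad
\xi_w=K2^{-w}+Ke^{-w/8}+\sqrt{\frac{8Ke^{-w/56}}{wb}} .
$$

Choose $w$ with $\xi_w\le1/(4\sqrt b)$. One of the first two terms is then at least $1/(8\sqrt b)$. Thus, in every round,

$$
\bar I_{t-1}\ge\frac{g\sqrt b\,n}{256}\qquad\text{or}\qquad\bar I_t-\bar I_{t-1}\ge\frac n{512}.
$$

Since $\bar I_t$ is nondecreasing, Proposition 3 follows. ∎

### A.6 Linear estimation tasks

The numbers $1/(\pi(m+1/2))$, $m\in\mathbb Z$, are the Fourier coefficients of the function $\mathrm i e^{-\mathrm i\vartheta/2}$ on $(0,2\pi)$, which has modulus one. Every finite section of their Toeplitz matrix therefore has norm at most one. Consequently,

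$$
\sum_{t=1}^nv_{s,t}v_{s,t}^\top\preceq\mathrm{Id}. \tag{16}
$$

In particular $\|v_{s,t}\|\le1$, and each target lies in a ball of diameter one.

For a message $M$, put $A^i(M)=\mathbb E\bigl[\mathbb E[X^i\mid M]\,\mathbb E[X^i\mid M]^\top\bigr]$. Its risk for task $(s,t)$ is

$$
\frac1{4n}\Bigl(\|v_{s,t}\|^2-\frac1{|S_{s,t}|}\sum_{i\in S_{s,t}}v_{s,t}^\top A^i(M)\,v_{s,t}\Bigr). \tag{17}
$$

The message $U=(\operatorname{sign}\langle\sigma(i),X^i\rangle)_i$ has rate $2^n\ln2$ and $A^i(U)=\alpha_n^2\sigma(i)\sigma(i)^\top$. The mean of $\langle v_{s,t},\sigma(i)\rangle$ over $S_{s,t}$ is $H_t$. By Jensen's inequality and $\alpha_n^2\ge1/(2n)$, this message satisfies all tasks.

For an online code, let $M^t$ again contain the layers after round $t$. The matrices $A^i(M^t)$ increase with $t$ in the positive semidefinite order. They depend only on the first $t$ positions of the labels. Given those positions, the block $i_s=\sigma^{-1}(s)$ is uniform on $S_{s,t}$. The risk requirement and (17) imply

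$$
\mathbb E_\sigma\,v_{s,t}^\top A^{i_s}(M^n)\,v_{s,t}\ge\mathbb E_\sigma\,v_{s,t}^\top A^{i_s}(M^t)\,v_{s,t}\ge\frac{H_t^2}{2n}-4n\epsilon .
$$

Sum over $t$ and apply (16). At least $n/2$ values of $t$ have $2t+1\ge n$, so

$$
\mathbb E_\sigma\operatorname{tr}A^{i_s}(M^n)\ge\frac{\ln^2n}{4\pi^2}-4n^2\epsilon\ge\frac{\ln^2n}{4\pi^2}-4 .
$$

Finally, independence of the source signs and Pinsker's inequality give

$$
I(X;M^n)\ge\sum_{i,r}I(X^i_r;M^n)\ge\frac12\sum_i\operatorname{tr}A^i(M^n).
$$

Summing the preceding bound over the $2^n$ labels $s$ proves Proposition 4, and with it Theorem 1. ∎
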